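# Bayesian Tensor Regression on Zero-Padded Images: Mask Geometry, Exact Rates and Inconsistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor regression treats an image as a rectangular array, but a brain fills only part of its bounding box. We determine what happens when the other voxels are zero and a tensor normal model is fitted, with inverse-Wishart or tensor envelope priors having fixed hyperparameters. For a fixed mask and growing sample size $n$, the fitted covariance is governed by an optimal fractional cover of the mask by slices. Under inverse-Wishart priors, the posterior at a voxel contracts at the root-$n$ rate if and only if some maximum fractional matching charges that voxel.

We then let the image side $r$ grow, with $n$ at most polynomial in $r$ and Gaussian errors whose covariance is bounded below. Three-dimensional ellipsoids form a critical case. For a tightly cropped, axis-aligned ellipsoid and $n\to\infty$, the inverse-Wishart posterior puts the error variance at normalized position $x$ at $(nr^2)^{\frac32(1-|x|^2)+o(1)}$. Central credible intervals therefore widen as subjects are added. The envelope posterior with a small envelope dimension obeys the same lower bound, and it misses interior effects even when the model is exact inside the mask. Finally, for separable errors on suitable staircase masks, a likelihood restricted to the mask, with an invariant prior, gives asymptotically exact intervals.

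## 1 Introduction

Imaging studies of alcohol use and other exposures aim at a map of where the brain depends on a covariate, with a reliable measure of uncertainty. Tensor response regression pursues this aim by modeling all voxels jointly, with one covariance matrix for each axis. This requires a full rectangular array. A brain is not rectangular, and a skull-stripped image normally stores zeros outside it. This paper asks whether the posterior remains valid on such data.

The tensor normal model was developed for Bayesian analysis by Hoff (2011). Envelopes (Cook et al., 2010) were extended to tensor responses by Li and Zhang (2017) and given a Bayesian form by Khare et al. (2017). Naji et al. (2026) combined these ideas and studied posterior consistency for data generated by the model on the whole array. Existing theory for separable covariances also concerns full arrays. It includes exact sample size thresholds for maximum likelihood (Derksen et al., 2022) and optimal error bounds (Franks et al., 2026; He and Cheng, 2026). In that theory, more voxels generally make the problem easier.

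Zeros are known to obstruct scaling problems. The Gaussian likelihood is unbounded exactly on a null cone (Améndola et al., 2021), and linear programming decides which zero patterns can be scaled to given margins (Rothblum and Schneider, 1989; Fontana et al., 2026). Perlman and Wellner (2011) studied distributions on balls with uniform marginals, for which dimension three is the last possible case. Array models with entries treated as missing have also been developed (Allen and Tibshirani, 2010; Akdemir, 2012). These works do not describe the posterior on padded data. Neither does the usual theory of misspecified posteriors (Kleijn and van der Vaart, 2012), which requires a Kullback–Leibler minimizer. Here there may be none, and the prior then remains influential however large the sample is.

Our contributions are as follows. First, at fixed resolution we describe the posterior covariance for every mask and every error law with a nonsingular covariance. This gives an exact criterion for root-$n$ contraction under inverse-Wishart priors, and inconsistency under both priors on every digital three-dimensional ball of integer radius centered on a voxel. Second, at growing resolution with Gaussian errors, we relate variance inflation to the copulas that the shape supports. Third, we find the exact inflation law for axis-aligned ellipsoids. Finally, we give a valid replacement for unrestricted coefficients and separable errors, on masks that include slightly trimmed ellipsoids.

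Section 2 describes the data, and Section 3 reviews the model. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Data

Naji et al. (2026) analyzed 178 images, cropped to $124\times161\times126$ voxels and then downsized. They do not report the values in the corners of the cropped box, and we make no claim about their numerical results. We study the case in which those values are zero.

Let $B=[r_1]\times\cdots\times[r_m]$ be the box, with $m\ge2$, $R=|B|$ and $r=\max_k r_k$. The *mask* is a nonempty set $M\subset B$. The images are the rows of an $n\times R$ matrix $Y$, and $X$ is a nonrandom $n\times p$ design. Throughout,

$$Y_{\cdot M}=X\beta_{0,\cdot M}+\varepsilon,\qquad Y_{\cdot v}=0\ \text{ and }\ \beta_{0,\cdot v}=0\quad(v\notin M).$$

The rows of $\varepsilon$ are i.i.d. with mean zero and covariance $\Sigma_0\succ0$, which need not be separable. The numbers $m$ and $p$ are fixed, $n>p$, and the eigenvalues of $X^TX/n$ are bounded away from zero and infinity.

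For growing resolution we use the following condition.

**Condition H.** We have $m\ge3$, $r_k\asymp r\to\infty$ and $n\le r^{C}$. The errors are Gaussian with $\Sigma_0\succeq\sigma^2I$ for a fixed $\sigma>0$. The diagonal of $\Sigma_0$ and the entries of $\beta_0$ are bounded.

Under Condition H, $n$ may stay fixed. We write

$$N=nr^{m-1},\qquad L=\log N.$$

## 3 Brief Review

### 3.1 Tensor Notation

In $A_1\otimes\cdots\otimes A_m$, the factor $A_k$ acts on mode $k$. A *slice* is a set $\{v\in B:v_k=i\}$. For functions $g_k$ on $[r_k]$, we write $g(v)=\sum_k g_k(v_k)$, and $\bar g$ is the average of $g$ over $B$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the Loewner order. Positive constants $C$ and $\delta$ may change from line to line.

### 3.2 Linear Model with Tensor Response

The working model takes the rows of $Y-X\beta$ to be independent $N(0,\Sigma)$ on the whole box, with

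$$\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_m,\qquad \Theta_k=\Sigma_k^{-1},\qquad \Theta=\Sigma^{-1}.$$

We write $b$ for one row of $\beta$, the coefficient image of one covariate, and $b_0$ for its true value.

### 3.3 Tensor Envelope

Write $\Theta_k=O_k\operatorname{diag}(\theta_k)O_k^T$ with $O_k$ orthogonal. Let $P_k$ project on the first $u_k\ge1$ columns of $O_k$, the material directions, and put $P=\bigotimes_kP_k$. The envelope model assumes $\beta=\beta P$. We use the full tensor normal likelihood, including the blocks that are material in some modes and immaterial in others.

## 4 Methodology

### 4.1 Reparametrization

Fix an order of the indices in each mode. Write $\Theta_k=T_k^TT_k$ with $T_k$ upper triangular, and put $T=\bigotimes_k T_k$ and

$$f_k(i)=\log T_k(i,i)^2.$$

Then $e^{-f(v)}$ is the fitted variance of voxel $v$ given the later voxels. In particular,

$$\Sigma_{vv}\ge e^{-f(v)},\qquad R^{-1}\log\det\Theta=\bar f.$$

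The mask is *tight* if it meets every slice. It is a *staircase* if, for some order of the indices in each mode, $v\in M$ and $w\le v$ imply $w\in M$. We then use that order and call $o=(1,\ldots,1)$ the *center*. An axis-aligned ellipsoid is a staircase when indices are ordered from the middle outward.

A *matching* is a measure on $M$ giving mass at most $1/r_k$ to each mode-$k$ slice. A *cover* is a family $c_k(i)\ge0$ with $c(v)\ge1$ on $M$, and its cost is $\bar c$. By linear programming duality, the maximum mass of a matching equals the minimum cost of a cover. Call this number $\tau\le1$. A voxel is *charged* if some maximum matching gives it positive mass.

### 4.2 Prior Distributions

Fix $\alpha,\psi>0$ and let $\xi=(O_k,\theta_k)_{k\le m}$. We consider two priors.

- **GLS.** Here $P=I$. The $\Theta_k$ are independent Wishart with scale $I/\psi$ and degrees of freedom $\nu_k\in[r_k,Cr_k]$.
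- **ENV.** Start from Haar-distributed $O_k$ and i.i.d. gamma eigenvalues $\theta_{ki}$ with shape $\alpha$ and rate $\psi/2$. The prior may have any density between $e^{-Cr^2}$ and $e^{Cr^2}$ relative to this law.

In both cases the rows of $\beta$ are independent $N(0,\Sigma P)$ given $\xi$. These are the Bayesian GLS and envelope priors of Naji et al. (2026), with zero prior mean and common hyperparameters. Their Bingham factor with bounded parameter matrices is covered, as are their ordering and sign conventions after random relabeling.

Probabilities below refer jointly to the data and one posterior draw. "With high probability" (w.h.p.) means with probability tending to one.

### 4.3 Posterior Consistency at Fixed Resolution

**Theorem 1.** *Fix $B$, $M$, $\beta_0$ and the error law, and let $n\to\infty$.*

*(a) Under either prior, w.h.p. there is a minimum-cost cover $c$, possibly depending on the draw, such that*

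$$\delta\operatorname{diag}\big(n^{mc_k(i)-1}\big)\preceq\Sigma_k\preceq C\operatorname{diag}\big(n^{mc_k(i)-1}\big),\qquad k=1,\ldots,m.$$

*(b) Under GLS, for $v\in M$, we have $b(v)-b_0(v)=O_P(n^{-1/2})$ if and only if $v$ is charged.*

*(c) Suppose $M$ is a tight staircase with $\tau<1$. Under either prior, $\Sigma_{oo}\ge\delta n^{m/(m-1)}$ w.h.p. Under GLS, $|b(o)|\to\infty$ in probability. Under either prior and for any envelope dimensions, if $b_0(o)\ne0$, then $\|b-b_0\|>|b_0(o)|/2$ w.h.p.*

The likelihood is rewarded for assigning tiny variances to the empty corners. Separability makes it pay with large variances elsewhere. Only the prior stops this exchange, and the cover records where it stops.

### 4.4 Posterior Consistency at Growing Resolution

A *copula* is a probability measure on $[0,1]^m$ with uniform marginals. We measure inflation by

$$\iota=-\frac1{L|M|}\sum_{v\in M}f(v).$$

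The geometric mean of the fitted variances $\Sigma_{vv}$ over the mask is at least $N^{\iota}$, although the true variances are bounded.

**Theorem 2.** *Let $K\subset(0,1)^m$ be open, with boundary of measure zero and with every coordinate projection equal to $(0,1)$. Let $M$ consist of the $v$ with $((v_k-\frac12)/r_k)_k\in K$. Assume Condition H, and use either prior.*

*(a) If no copula is supported on the closure of $K$, then $\iota\ge\delta$ w.h.p., for some $\delta>0$.*

*(b) If some copula has a density that vanishes outside $K$ and is positive almost everywhere on $K$, then $(L|M|)^{-1}\sum_M|f(v)|\to0$ in probability. In particular $\iota\to0$.*

The three-dimensional ball belongs to neither case. By Archimedes' theorem, the uniform measure on its surface has uniform marginals. Uniform marginals on $[-1,1]$ force $\mathbb E|x|^2=1$, so every such measure on the ball lives on the surface. The next theorem resolves this critical case.

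Let $m=3$ and $x_k(i)=(i-z_k)/\rho_k$, with arbitrary centers $z_k$ and semi-axes $\rho_k\asymp r$. Let $M$ be the set of lattice points with $|x(v)|\le1$, and let $B$ be its bounding box.

**Theorem 3.** *Assume Condition H for this ellipsoid. Use GLS, or ENV with $\min_ku_k=o(r/\log^2r)$.*

*(a) In probability,*

$$\frac1R\sum_{v\in B}\Big\{\frac{f(v)}L+\frac32\big(1-|x(v)|^2\big)\Big\}^2\to0,\qquad\text{and hence}\qquad\iota\to\frac35 .$$

*(b) If also $n\to\infty$, then for every $\epsilon>0$, w.h.p.,*

$$\Sigma\succeq N^{-\epsilon}\operatorname{diag}\Big(N^{\frac32(1-|x(v)|^2)}\Big).$$

*Under GLS, moreover, $\Sigma_{vv}\le N^{\frac32(1-|x(v)|^2)+\epsilon}$ for all $v\in B$, w.h.p.*

*(c) Let $n\to\infty$, and fix $y<1$ and $\epsilon>0$. If $b_0\ne0$ is supported on $\{|x|\le y\}$ and*

$$n\|b_0\|^2\le N^{\frac32(1-y^2)-\epsilon},$$

*then $\|b-b_0\|>\|b_0\|/2$ w.h.p.*

Under GLS, the posterior of $b(v)$ is a scale mixture of normal laws with a common center and variances of order $\Sigma_{vv}/n$. By part (b), credible intervals have length

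$$n^{-1/2}(nr^2)^{\frac34(1-|x|^2)+o(1)},$$

uniformly over voxels. At the center this is $n^{1/4}R^{1/2}N^{o(1)}$, whereas the correct length is of order $n^{-1/2}$. The exponent does not depend on the true covariance.

### 4.5 A Likelihood on the Mask

On a staircase, the outside voxels can be integrated out exactly. Write $\Sigma=GG^T$, where $G=\bigotimes_kG_k$ and each $G_k$ is lower triangular with positive diagonal. Such matrices $G$ form a group $\mathcal G$. Since $G_{vw}=0$ for $v\in M$ and $w\notin M$,

$$\Sigma_{MM}=G_{MM}G_{MM}^T,\qquad (G_{MM})^{-1}=(G^{-1})_{MM},\qquad\det G_{MM}=\prod_{v\in M}G_{vv}.\tag{1}$$

The likelihood of $Y_{\cdot M}$ is therefore evaluated by modewise triangular operations, without imputation. Plumlee (2014) used related algebra for sparse grids.

We combine this likelihood with a flat prior on $\beta_{\cdot M}$ and right Haar measure on $\mathcal G$. Gerard and Hoff (2015) introduced this covariance prior for full arrays.

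**Theorem 4.** *Let $m=3$ and $r_k\asymp r\to\infty$. Let $M$ be a staircase containing the three rods*

$$[r_1]\times[s]\times[s],\qquad[s]\times[r_2]\times[s],\qquad[s]\times[s]\times[r_3],$$

*where $s^2\ge\gamma r$ for a fixed $\gamma>0$. Suppose the errors are Gaussian with covariance $\Sigma^*_{MM}$, where $\Sigma^*\succ0$ is separable. There are $C$ and $n_0$, depending only on $\gamma$ and $p$, such that for $n\ge n_0$, w.h.p. the posterior is proper and*

$$(1-Cn^{-1/2})\Sigma^*\preceq\Sigma\preceq(1+Cn^{-1/2})\Sigma^*.$$

*This holds uniformly over $\beta_0$ and $\Sigma^*$. If $n\to\infty$, however slowly, the equal-tailed credible interval for any nonzero linear functional of $\beta_{\cdot M}$ has asymptotically exact coverage. Its length is asymptotically that of the least squares interval with $\Sigma^*$ known.*

An ellipsoid satisfies the rod condition after at most one slice is deleted at each end of each axis. Indeed, the remaining slices have $1-x_k^2\ge1/\rho_k$.

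## 5 Examples

*First scenario: digital balls.* Let $M=\{v\in\mathbb Z^3:|v|\le\rho\}$ for an integer $\rho\ge1$, in its bounding box. The weights $c_k(i)=(\rho^2-i^2)/(2\rho^2)$ form a cover of cost $1-1/(2\rho)$. Theorem 1(c) therefore applies for every radius.

*Second scenario: roundness.* The shape $\{\sum_k|x_k|^a<1\}$ falls under Theorem 2(a) when $a<m-1$, because uniform marginals give $\mathbb E\sum_k|x_k|^a=m/(a+1)>1$. It falls under Theorem 2(b) when $a>m-1$. In that case the density proportional to $(1-\sum_k|x_k|^a)^{-(m-1)/a}$ is integrable, and it has uniform marginals by scaling.

*Third scenario: a stalk.* Suppose the lowest fraction $a$ of the axial slices meets the shape only within a fraction $a'<a$ of the sagittal slices, as may happen with a brainstem. No copula is supported on such a shape, so Theorem 2(a) applies.

*Fourth scenario: a correct model inside the mask.* Take an ellipsoid, white noise and $n=r$. Let $p=1$, and let $b_0$ be the indicator of a central box inside $\{|x|\le0.3\}$. On the mask, the data follow an envelope model with $u=(1,1,1)$ exactly. Thresholding voxelwise least squares at $1/2$ recovers the box without error, w.h.p. However, $n\|b_0\|^2\le Cr^4$ and $N^{\frac32(1-0.09)}=r^{4.095}$. By Theorem 3(c), the envelope posterior misses this effect.

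## 6 Conclusion

Zero padding can invalidate Bayesian tensor regression even when the model is right at every voxel of the brain. For a given mask, the criterion of Theorem 1 is a linear program that can be solved before any image is examined.

Our results are asymptotic. They concern the exact posterior and a background that is exactly zero, and we have not computed $\tau$ for an anatomical mask. Theorem 2 leaves critical shapes open, and Theorem 3 settles only the ellipsoid among them. Theorem 4 treats unrestricted coefficients. We have not proved its analogue for the envelope prior, although the likelihood (1) applies there as well.

## Appendix

### A.1 Derivation of the Posterior

Put $\Lambda=(I+X^TX)^{-1}$ and $H=X\Lambda X^T$, and define

$$S^+=Y^TY,\qquad S^-=Y^T\{I-X(X^TX)^{-1}X^T\}Y.$$

Given $\xi$ and $Y$, the matrix $\beta$ is matrix normal with mean $\Lambda X^TYP$, row covariance $\Lambda$ and column covariance $\Sigma P$.

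Write the prior density of $\xi$, relative to Haar and Lebesgue measure, as $h(\xi)\exp(-\frac\psi2\sum_k\operatorname{tr}\Theta_k)$. Integrating out $\beta$ gives a posterior density proportional to $he^{-F/2}$, where

$$F=Q+\psi\sum_k\operatorname{tr}\Theta_k-n\log\det\Theta,$$

$$Q=\operatorname{tr}\{\Theta(I-P)S^+\}+\operatorname{tr}\{\Theta PY^T(I-H)Y\}.$$

Since $\Theta$ commutes with $P$,

$$\operatorname{tr}(\Theta S^-)\le Q\le\operatorname{tr}(\Theta S^+).\tag{2}$$

We always work on the event $\operatorname{tr}S^+\le(nR)^3$, which holds w.h.p. by Markov's inequality.

**Lemma 1.** *With posterior probability at least $1-1/(nR)$, we have $F\le\inf F+Cr^2\log(nR)$.*

We call such draws *typical*.

*Proof.* Let $\lambda=nR$. Up to normalization and a factor between $e^{\pm Cr^2}$, the function $h$ equals $\prod_{k,i}\theta_{ki}^{\alpha-1}$ for ENV. For GLS it equals

$$\prod_k\Big\{\prod_i\theta_{ki}^{(\nu_k-r_k-1)/2}\prod_{i<j}|\theta_{ki}-\theta_{kj}|\Big\}.$$

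The function $F$ is coercive, so it attains a minimum $F^*$. As a function of one mode-$k$ eigenvalue,

$$F=(\psi+a)\theta-(\lambda/r_k)\log\theta+\text{const},\qquad0\le a\le\operatorname{tr}S^+\prod_{l\ne k}\|\Theta_l\|.\tag{3}$$

At a minimizer, all eigenvalues are therefore at most $\lambda/\psi$, and consequently at least $\lambda^{-C}$. Summing the stationarity equations gives $Q+\psi\operatorname{tr}\Theta_k=\lambda$. Hence $|F^*|\le C\lambda\log\lambda$.

On a neighborhood of radius $\lambda^{-C}$ of the minimizer, $F\le F^*+1$. This neighborhood has $h$-measure at least $\lambda^{-Cr^2}$. For GLS, restrict it to points whose eigenvalues are separated by a fixed negative power of $\lambda$.

On the other hand, $\int he^{-F/(2\lambda)}\le\lambda^{Cr^2}$. To see this, drop $Q$, use $|\theta-\theta'|\le(1+\theta)(1+\theta')$, and evaluate gamma integrals. On $\{F>F^*+t\}$,

$$e^{-(F-F^*)/2}\le e^{-t/4}e^{-(F-F^*)/(2\lambda)}.$$

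This set thus has posterior probability at most $e^{-t/4}\lambda^{Cr^2}$. ∎

**Lemma 2.** *For $V\subset B$ with $b_{0,V}\ne0$,*

$$\Pr\big(\|b-b_0\|\le\tfrac12\|b_{0,V}\|\ \big|\ \xi,Y\big)\le C\|b_0\|\sqrt{n\|\Theta_{VV}\|}.$$

*Proof.* Let $\omega=\|\Sigma P\|$, so that $P\preceq\omega\Theta$. Since $b=Pb$, we have $\|b_V\|^2\le\omega\|\Theta_{VV}\|\,\|b\|^2$. The event forces $\|b_V\|\ge\|b_{0,V}\|/2$ and $\|b\|\le3\|b_0\|/2$. It is therefore possible only if

$$\omega\ge\frac{\|b_{0,V}\|^2}{9\|b_0\|^2\|\Theta_{VV}\|}.$$

The coordinate of $b$ along a top eigenvector of $\Sigma P$ is normal with variance at least $\delta\omega/n$. The event confines it to an interval of length $\|b_{0,V}\|$. Bounding the normal density proves the claim. ∎

### A.2 Proof of Theorem 1

W.h.p., $\delta I\preceq S^-_{MM}/n\preceq S^+_{MM}/n\preceq CI$. Fix such data and a typical draw. Put $d_k(i)=\Theta_k(i,i)$ and $d(v)=\Theta_{vv}$. By (2), $Q\asymp n\sum_Md(v)$.

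**Step 1: Part (a).** For a minimum-cost cover $c$, evaluate $F$ at $\Theta_k=\operatorname{diag}(n^{1-mc_k(i)})$. This gives

$$\inf F/(nR)\le-m(1-\tau)\log n+C.\tag{4}$$

Let $\mu$ be a maximum matching. Let $s_k(i)\ge0$ be $1/r_k$ minus the $\mu$-mass of slice $i$, so that $\sum_is_k(i)=1-\tau$. By Hadamard's inequality,

$$\eta=R^{-1}\Big\{\sum_B\log d(v)-\log\det\Theta\Big\}\ge0.$$

Splitting each weight $1/r_k$ into its matched and unmatched parts gives

$$\frac F{nR}+m(1-\tau)\log n\ge\eta+\sum_{v\in M}\{\delta d(v)-\mu(v)\log d(v)\}+\sum_{k,i}\Big\{\frac\psi R\frac{d_k(i)}n-s_k(i)\log\frac{d_k(i)}n\Big\}.$$

Every term on the right is bounded below, and the left side is at most $C$. Hence $\eta\le C$, $d(v)\le C$ on $M$, and $d_k(i)\le Cn$.

Define $\hat c$ by $d_k(i)=n^{1-m\hat c_k(i)}$. These bounds and (4) show that $\hat c$ violates the constraints $c_k\ge0$, $c(v)\ge1$ on $M$, and $\bar c\le\tau$ by at most $C/\log n$. The distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation (Hoffman, 1952). So $\hat c$ lies within $C/\log n$ of a minimum-cost cover.

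Since $\eta\le C$, each $\Theta_k$ rescaled to unit diagonal has determinant at least $\delta$. Its eigenvalues then lie in $[\delta,r_k]$. This proves (a).

**Step 2: Part (b).** The conditional mean of $b(v)$ is root-$n$ consistent, and its conditional variance is of order $\Sigma_{vv}/n$. If $v$ is charged, complementary slackness gives $c(v)=1$, so $\Sigma_{vv}\le C$.

Suppose $v$ is not charged. By strict complementarity (Goldman and Tucker, 1956), some minimum-cost cover $c^*$ has $c^*(v)>1$. We show that $\Theta_{vv}\to0$, which gives $\Sigma_{vv}\to\infty$.

Otherwise, take a sequence of data sets and typical draws with $\Theta_{vv}\ge\delta$. Let $c^n$ be their covers from (a), and pass to a subsequence with $c^n\to c$. Then $c(v)=1$. Put $g=c^*-c$, so that $\bar g=0$ and $g(v)>0$.

Let $\Delta_k=\operatorname{diag}(n^{(1-mc^n_k(i))/2})$ and $\Delta=\bigotimes_k\Delta_k$. Factor $\Theta_k=\Delta_kU_k^TU_k\Delta_k$, where $U_k$ is triangular in an order such that $U_k(i,j)\ne0$ only if $g_k(i)\ge g_k(j)$. By (a), $U_k$ and its inverse are bounded. Along a further subsequence $U_k$ converges, and

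$$n^{-1}\Delta Y^T(I-H)Y\Delta\to\Xi,\qquad n^{-1}\Delta_k^2\to\Xi_k.$$

The matrix $\Xi$ is supported on $\{w\in M:c(w)=1\}\subset\{g\ge0\}$, and $\Xi\succeq\delta\mathbf e_v\mathbf e_v^T$. Each $\Xi_k$ is supported on $\{c_k=0\}\subset\{g_k\ge0\}$.

Replace $\Theta_k$ by $\Delta_kU_k^T\operatorname{diag}(e^{-g_k})U_k\Delta_k$. This preserves $\det\Theta$. With $U=\bigotimes_kU_k$, the resulting decrease in $F/n$ converges to

$$\sum_w(1-e^{-g(w)})(U\Xi U^T)_{ww}+\psi\sum_{k,i}(1-e^{-g_k(i)})(U_k\Xi_kU_k^T)_{ii}.$$

The matrix $U$ preserves support in $\{g\ge0\}$, and $U_k$ preserves support in $\{g_k\ge0\}$. So every term is nonnegative, and the term $w=v$ is positive. This contradicts typicality.

**Step 3: Part (c).** Let $c$ be a minimum-cost cover. The slices of a staircase are nested, and each $c_k(i)$ is the least value allowed by the other modes. So each $c_k$ is nonincreasing.

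Put $a=\sum_k\min c_k\le\tau<1$. If $a>0$, then $(c_k-\min c_k)/(1-a)$ is a cover of cost $(\tau-a)/(1-a)<\tau$. Thus $c_k(r_k)=0$ for every $k$.

The last mode-$k$ slice meets $M$, so $\sum_{l\ne k}c_l(1)\ge1$. Summing over $k$ gives $c(o)\ge m/(m-1)$. By (a), $\Theta_{oo}\le Cn^{-m/(m-1)}$. The claims follow from $\Sigma_{oo}\ge1/\Theta_{oo}$, the conditional law of $b(o)$, and Lemma 2 with $V=\{o\}$. ∎

### A.3 Estimates for Growing Resolution

Assume Condition H. Then $L\asymp\log r$ and $nR/r_k\asymp N$. Typical draws minimize $F$ to within $Cr^2L$, and $r^2L/(nR)\le CL/r$.

**Lemma 3.** *A typical draw satisfies*

$$Q+\psi\sum_k\operatorname{tr}\Theta_k\le CnR,\qquad N^{-C}\le\theta_{ki}\le N^C,\qquad|f_k|\le CL.\tag{5}$$

*If $ww^T\preceq\Theta_1P_1$ or $ww^T\preceq\Theta_1(I-P_1)$, then*

$$\operatorname{tr}\{(ww^T\otimes\Theta_2\otimes\cdots\otimes\Theta_m)S^-\}+\psi\|w\|^2\le C(N+r^2L).\tag{6}$$

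*The same holds in the other modes.*

*Proof.* Halving every $\Theta_k$ lowers $Q+\psi\sum_k\operatorname{tr}\Theta_k$ by at least half, and raises the last term of $F$ by $mnR\log2$. This gives the first bound and the upper bound on the eigenvalues.

By (3), for a large constant $C_1$, raising an eigenvalue $\theta<N^{-C_1}$ to $N^{-C_1}$ lowers $F$ by at least $\delta r^2\log(N^{-C_1}/\theta)-1$. This gives the lower bound. Each $e^{f_k(i)}$ lies between the extreme eigenvalues of $\Theta_k$.

Finally, $\Theta_1-ww^T/2$ commutes with $P_1$, and its determinant is at least half that of $\Theta_1$. Substituting it in $F$ proves (6). ∎

**Lemma 4.** *Fix a nonrandom $D\subset B$, with coordinate projection $1_D$, and a constant $C_1$. W.h.p., for all $A=1_D\bigotimes_kA_k$ with square factors satisfying $\|A_k\|\le N^{C_1}$,*

$$\operatorname{tr}(AS^-A^T)\ge(n-p)\log\det\{I+\sigma^2(A^TA)_{MM}\}-Cr^2L.\tag{7}$$

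*Proof.* The matrix $S^-_{MM}$ is Wishart with $n-p$ degrees of freedom. For fixed $A$,

$$\mathbb E\,e^{-\operatorname{tr}(AS^-A^T)/2}\le\det\{I+\sigma^2(A^TA)_{MM}\}^{-(n-p)/2}.$$

Both sides of (7) are $N^C$-Lipschitz in the entries of the $A_k$. Apply Markov's inequality and a union bound over a net of mesh $N^{-C}$, which has $e^{Cr^2L}$ points. ∎

We use two determinant facts. Passing to a principal submatrix cannot increase the determinant of a matrix that is $\succeq I$. Also, for triangular $U$, any index set $J$ and $a>0$,

$$\det(U^TU)_{JJ}\ge\prod_{v\in J}U_{vv}^2,\qquad\det\{I+a(U^TU)_{JJ}\}\ge\prod_{v\in J}(1+aU_{vv}^2).\tag{8}$$

The first inequality follows from the Cauchy–Binet formula. The second follows by summing the first over subsets of $J$.

Define

$$\mathcal E(D)=\frac1{nR}\sum_{v\in D}(TS^-T^T)_{vv}.$$

By (2) and (5), $\mathcal E(D)\le C$. For $D\subset M$, apply (7) to $A=L^{-1}1_DT$ and use (8). Since $\log(1+\sigma^2z)\ge\delta\min(z,1)$,

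$$\frac1R\sum_{v\in D}\min\{e^{f(v)},L^2\}\le C\mathcal E(D)+o(1).\tag{9}$$

### A.4 Proof of Theorem 2

View $\phi_k=f_k/L$ as uniformly bounded step functions on $(0,1)$, and put $\phi(x)=\sum_k\phi_k(x_k)$. Since $f\le CL$, we have $f_+\le C\min(e^f,L^2)$. So (9) with $D=M$ gives $\int_K\phi_+\to0$.

W.h.p., $\operatorname{tr}S^+\le nR\sqrt L$. Comparing a typical draw with $\Theta_k=\operatorname{diag}(N^{1-mc_k(i)})$, for a minimum-cost cover $c$, gives

$$\int_{(0,1)^m}\phi\ge m(1-\tau)-o(1).\tag{10}$$

**Step 1: Part (a).** We have $\limsup\tau<1$. Otherwise a subsequence of maximum matchings, placed at the voxel centers, would converge to a copula on the closure of $K$.

If the conclusion fails, there is a sequence of typical draws, for data in the events above, along which $\liminf\int_K\phi\ge0$. Pass to weak-* limits $\phi_k^\infty$ in $L^\infty$. Their sum is nonpositive on $K$ and has nonnegative integral there, so it vanishes almost everywhere on $K$.

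Every point of $(0,1)$ lies in the $k$th side of an open box contained in $K$. By Fubini's theorem, $\phi_k^\infty$ is almost everywhere constant on that side, and hence on $(0,1)$. These constants sum to zero, which contradicts (10).

**Step 2: Part (b).** Let $\varphi$ be the copula density. Uniform marginals and (10) give $\int\varphi\phi=\int\phi\ge-o(1)$. Bounded convergence gives $\int\varphi\phi_+\to0$. Hence $\int\varphi|\phi|\to0$, and so $\int_K|\phi|\to0$. ∎

### A.5 Proof of Theorem 3

Put $q(v)=1-|x(v)|^2$ and $\ell(y)=(3y^2-1)/2$, so that $\sum_k\ell(x_k)=-\frac32q$. All $|x_k(i)|\le1$, and the extreme values are within $C/r$ of $\pm1$. Part (a) follows from the stronger bound

$$\frac1{r_k}\sum_i\{f_k(i)-L\ell(x_k(i))\}^2\le CL^{3/2},\qquad k=1,2,3.\tag{11}$$

We prove (11) on an event of probability at least $1-\zeta-o(1)$, with constants depending on an arbitrary $\zeta>0$.

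**Step 1: Removing the envelope.** Define

$$\Phi(\Theta)=\frac1{nR}\Big\{\operatorname{tr}(\Theta S)+\psi\sum_k\operatorname{tr}\Theta_k\Big\}-\bar f,$$

where $S=Y^T(I-H)Y$ for GLS and $S=S^+$ for ENV. For GLS, $\Phi=F/(nR)$, so a typical draw satisfies

$$\Phi(\Theta)\le\inf\Phi+o(1/L).\tag{12}$$

For ENV, (2) gives $\inf F\le nR\inf\Phi$. In a mode with the smallest $u_k$, lower the material eigenvalues to $N^{-C_2}$ for a large constant $C_2$. The new precision $\tilde\Theta$ satisfies $\operatorname{tr}(\tilde\Theta S^+)\le Q+1$, and $\bar f$ falls by at most $Cu_kL/r=o(1/L)$. So $\tilde\Theta$ satisfies (12), as well as (5) with $\operatorname{tr}(\tilde\Theta S)$ in place of $Q$.

Schur complements are monotone, so no $f_k(i)$ has increased. Their average change is $o(1/L)$ and each change is $O(L)$, so their mean squared change is $o(1)$. It suffices to prove (11) for $\tilde\Theta$, which we call $\Theta$ in Steps 2–5.

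**Step 2: A shell near the surface.** Evaluate $\Phi$ at $\Theta_k=\operatorname{diag}(L^{1/3}e^{L(x_k^2-1/3)})$. At this point $\Theta_{vv}=Le^{-Lq(v)}$ and $\bar f=\log L+o(1)$, and the prior term is $o(1)$.

At most $CjR/L$ voxels of $M$ have $q\le j/L$, for $j\ge1$. Hence $\sum_MLe^{-Lq}\le CR$. Since $\mathbb ES^+_{vv}\le Cn$, Markov's inequality gives $\inf\Phi\le-\log L+C$ with probability at least $1-\zeta$. By (12), our draw satisfies $\bar f\ge\log L-C$.

Let $U$ be uniform on the unit sphere, and let $\varrho$ be independent and uniform on $[1-2/L,1-1/L]$. Let $\mathsf v$ be the voxel whose position is nearest to $\varrho U$. Then:

- $\mathsf v$ lies in $D=\{1/L\le q\le5/L\}\subset M$;
- each voxel has probability at most $CL/R$;
- by Archimedes' theorem, each $\mathsf v_k$ is within total variation $C/L$ of uniform.

Put $W=f(\mathsf v)-\log L$. Since $|f_k|\le CL$, we have $\mathbb EW\ge-C$. By (9),

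$$\mathbb E\min(e^W,L)\le C\mathcal E(D)+o(1)\le C.$$

As $W_+\le C\min(e^W,L)$, it follows that $\mathbb E|W|\le C$. Jensen's inequality then gives $\mathbb E\min(e^W,L)\ge\mathbb Ee^{-|W|}\ge\delta$. We conclude that

$$\mathcal E(D)\ge\delta,\qquad\mathbb EW^2\le CL.\tag{13}$$

**Step 3: Each $f_k$ is nearly a parabola.** We use the spectral calculation for coordinates on a sphere that is familiar from the Kac walk (Carlen et al., 2003).

Fix a value of $\varrho$ with $\mathbb E(W^2\mid\varrho)\le CL$. For $y\in[-1,1]$, let $\hat f_k(y)$ be the value of $f_k$ at the index with position nearest to $\varrho y$. Expand $\hat f_k=\sum_ja_{kj}p_j$ in the Legendre polynomials, orthonormal for the uniform law.

By the Funk–Hecke formula, for $k\ne l$, $\mathbb E\,p_j(U_k)p_{j'}(U_l)$ equals $\lambda_j=p_j(0)/p_j(1)$ if $j=j'$, and zero otherwise. Therefore

$$\mathbb E(W^2\mid\varrho)=\Big(\sum_ka_{k0}-\log L\Big)^2+\sum_{j\ge1}\Big\{(1-\lambda_j)\sum_ka_{kj}^2+\lambda_j\Big(\sum_ka_{kj}\Big)^2\Big\}.$$

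Here $\lambda_2=-1/2$, and $|\lambda_j|\le3/8$ for all other $j\ge1$. The quadratic forms with $j\ne2$ are thus at least $\frac14\sum_ka_{kj}^2$. The form with $j=2$ is $\frac32\sum_k(a_{k2}-\frac13\sum_la_{l2})^2$.

Hence there are numbers $a_1,a_2,a_3,t$ of size $O(L)$ with

$$a_1+a_2+a_3+t=O(\sqrt L),\qquad\frac1{r_k}\sum_i\{f_k(i)-a_k-tx_k(i)^2\}^2\le CL.\tag{14}$$

In passing from $y$ to $x_k$, the parabola changes by $O(1)$. The omitted indices form a fraction $O(1/L)$, so they contribute $O(L)$.

By the Cauchy–Schwarz inequality, $f_k-a_k-tx_k^2$ has average $O(L^{3/4})$ over any set of at least $\delta r/\sqrt L$ indices. Apply this to $\{|x_k|\ge1-L^{-1/2}\}$. Since $\sum_ie^{f_k(i)}\le\operatorname{tr}\Theta_k\le CrN$, Jensen's inequality bounds the average of $f_k$ there by $L+O(\log L)$. Thus

$$a_k+t\le L+O(L^{3/4}).\tag{15}$$

**Step 4: Many eigenvalues reach the limit set by the prior.** Let $J$ be the number of eigenvalues of $\Theta_1$ above $N/L^2$. We show that $J\ge\delta r/L$.

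We use a triangular rescaling, as in tensor scaling (Bürgisser et al., 2018). Put $\Theta_k'=T_k^T\operatorname{diag}(e^{g_k})T_k$, where

$$g_1=x_1^2+1,\qquad g_2=x_2^2-1,\qquad g_3=x_3^2-1.$$

Then $g=-q$ and $\bar g=O(1/r)$. Since $M$ is a staircase and $T$ is upper triangular, $TST^T$ is supported on $M$, where $q\ge0$. By (13) and $S\succeq S^-$,

$$\frac{\operatorname{tr}(\Theta S)-\operatorname{tr}(\Theta'S)}{nR}=\frac1{nR}\sum_{v\in M}(1-e^{-q(v)})(TST^T)_{vv}\ge\frac\delta L.$$

Also $\Theta_2'\preceq\Theta_2$, $\Theta_3'\preceq\Theta_3$ and $\Theta_1'\preceq e^2\Theta_1$.

Now divide the $J$ largest eigenvalues of $\Theta_1'$ by $e^2$. This cannot increase $\operatorname{tr}(\Theta'S)$, and it lowers $\bar f$ by $2J/r_1$. By monotonicity of eigenvalues, the resulting factor has trace at most $\operatorname{tr}\Theta_1+e^2r_1N/L^2$. Comparison with (12) gives $\delta/L\le2J/r_1+o(1/L)$, as required.

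**Step 5: Identifying the parabola.** Choose a constant $\gamma>0$ so small that $I_1=\{|x_1|\le1-\gamma/L\}$ omits at most $J/2$ indices. For $k=2,3$, let $I_k=\{x_k^2\le\gamma/(2L)\}$. Then $I_1\times I_2\times I_3\subset M$.

The span of the top $J$ eigenvectors of $\Theta_1$ meets $\mathbb R^{I_1}$ in a subspace of dimension $d\ge J/2$. Its orthogonal projection $\Pi$ satisfies $\Theta_1\succeq NL^{-2}\Pi$.

Apply (7), with $D=B$, to $A=N^{1/2}L^{-2}\,\Pi\otimes T_2\otimes T_3$. Since $A^TA\preceq L^{-2}\Theta$, the left side is at most $CnR/L^2$. Restrict the determinant to $I_1\times I_2\times I_3$ and use (8). This gives

$$d|I_2||I_3|\Big\{\log(\sigma^2NL^{-4})+\operatorname*{avg}_{I_2}f_2+\operatorname*{avg}_{I_3}f_3\Big\}\le CR/L^2.$$

Here $d|I_2||I_3|\ge\delta R/L^2$. By Step 3, the two averages are $a_2+O(L^{3/4})$ and $a_3+O(L^{3/4})$. Hence $L+a_2+a_3\le O(L^{3/4})$.

With (14) and (15), this gives $a_1+t=L+O(L^{3/4})$. Steps 4 and 5 apply equally to the other modes. Solving the resulting equations yields

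$$t=\tfrac32L+O(L^{3/4}),\qquad a_k=-\tfrac12L+O(L^{3/4}).$$

This proves (11) and part (a). The value $3/5$ is the mean of $\frac32(1-|x|^2)$ over the unit ball.

**Step 6: The matrix bound.** Return to the original draw, and let $n\to\infty$. Fix $y\in[0,1)$ and $\epsilon>0$. Put $I=\{|x_1|\le y\}$ and $\Gamma=\{x_2^2+x_3^2\le1-y^2\}$, so that $I\times\Gamma\subset M$.

For $w$ as in Lemma 3, apply (7) to $A=\mathbf e_1w^T\otimes T_2\otimes T_3$ and restrict the determinant to $I\times\Gamma$. By (6) and (8),

$$\frac1{r^2}\sum_\Gamma\log\big(1+\sigma^2\|w_I\|^2e^{f_2+f_3}\big)\le C(1+L/n)=o(L).$$

The part of $\Gamma$ with $x_2^2+x_3^2\ge1-y^2-\epsilon/3$ has at least $\delta r^2$ points. By (11), the average of $f_2+f_3$ there is at least $-L\{\ell(y)+\epsilon/2+o(1)\}$. Hence $\|w_I\|^2\le N^{\ell(y)+\epsilon/2+o(1)}$.

Taking suprema over $w$ bounds the spectral norms of both $(\Theta_1P_1)_{II}$ and $\{\Theta_1(I-P_1)\}_{II}$. Therefore

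$$\|(\Theta_1)_{II}\|\le N^{\ell(y)+\epsilon}.$$

For $y=1$ the same bound follows from the second term of (6).

Partition the indices into a large fixed number of blocks according to $|x_1|$. A positive semidefinite matrix is dominated by the number of blocks times its block diagonal part. Since $\ell$ is Lipschitz and $\epsilon$ is arbitrary, we obtain in every mode, for every $\epsilon>0$, w.h.p.,

$$\Theta_k\preceq N^\epsilon\operatorname{diag}\big(N^{\ell(x_k(i))}\big).\tag{16}$$

Taking the Kronecker product and inverting proves the first claim of (b). Part (c) follows from Lemma 2 with $V=\{|x|\le y\}$.

**Step 7: The upper bound for GLS.** Let $\kappa=\operatorname{tr}\{(\mathbf e_i\mathbf e_i^T\otimes\Theta_2\otimes\Theta_3)S\}$. Gaussian tail bounds give $\max_vS^+_{vv}\le CnL$ w.h.p. On $M$ we have $\ell(x_2)+\ell(x_3)\le-\ell(x_1)$. So (16) gives, uniformly in $i$,

$$\psi+\kappa\le N^{1-\ell(x_1(i))+3\epsilon}.$$

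Add $a\,\mathbf e_i\mathbf e_i^T$ to $\Theta_1$, with $a=N/(\psi+\kappa)$. This changes $F$ by

$$N-(nR/r_1)\log\{1+a\Sigma_1(i,i)\}.$$

By typicality, the logarithm is at most $C(1+L/n)=o(L)$. Hence $\Sigma_1(i,i)\le N^{-\ell(x_1(i))+4\epsilon}$. Multiplying over the three modes completes the proof. ∎

### A.6 Proof of Theorem 4

Integrating out $\beta_{\cdot M}$ leaves the likelihood of $n'=n-p$ independent residual images $Z=(Z_1,\ldots,Z_{n'})$, each with law $N(0,\Sigma_{MM})$. By (1), $\mathcal G$ acts on them through $G_{MM}$. Their density is $\chi(G)^{-1}p_0(G^{-1}Z)$, where $p_0$ is the standard normal density and $\chi(G)=(\det G_{MM})^{n'}$. Write $\Sigma^*=G_*G_*^T$.

**Step 1: An equivariant estimator.** We use the following case of Franks et al. (2026; Corollary 2.5 in the arXiv version), which also follows from He and Cheng (2026, Theorem 1). Suppose we have $n'\ge C$ standard normal $s\times s\times s$ arrays. With probability tending to one as $s\to\infty$, the tensor normal maximum likelihood estimate exists uniquely. Its precision factors, scaled to have equal determinants, satisfy $\|\hat\Theta_k-I\|\le C/\sqrt{n'}$.

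Compute this estimate on the cube $[s]^3$. Let $Z_{j,1}$ be the $r_1\times s^2$ unfolding of $Z_j$ on the first rod, and put

$$\hat\Sigma_1=\frac1{n's^2}\sum_jZ_{j,1}(\hat\Theta_2\otimes\hat\Theta_3)Z_{j,1}^T.$$

Define $\hat\Sigma_2$ and $\hat\Sigma_3$ likewise. Their Kronecker product does not depend on how scale is divided among the $\hat\Theta_k$. Let $\hat G\in\mathcal G$ be its Cholesky factor.

The cube and the rods are staircases. Hence the event $\Omega$ on which $\hat G$ is defined is invariant, and $\hat G(AZ)=A\hat G(Z)$ for $A\in\mathcal G$.

When $G_*=I$, w.h.p. each $\hat\Sigma_k$ lies between $1\pm Cn^{-1/2}$ times a normalized Wishart matrix with $n's^2\ge\gamma n'r$ degrees of freedom. That matrix is within $Cn^{-1/2}$ of the identity in spectral norm, w.h.p. By equivariance, for every $G_*$, the singular values of $G_*^{-1}\hat G$ lie in $1\pm Cn^{-1/2}$ w.h.p.

**Step 2: Transfer to the posterior.** We apply the classical right Haar argument (Eaton, 1989). On $\Omega$, write $Z=\hat Ga$, where $a=\hat G^{-1}Z$ is invariant. Lebesgue measure factors as $\chi(\hat G)$ times left Haar measure in $\hat G$, times a measure in $a$. Given $a$, the sampling law of $W=G_*^{-1}\hat G$ therefore has density proportional to $\chi(W)p_0(Wa)$ with respect to left Haar measure.

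The posterior density of $G$, with respect to right Haar measure, is proportional to $\chi(G^{-1}\hat G)\,p_0(G^{-1}\hat Ga)$. The map $G\mapsto G^{-1}\hat G$ carries right Haar measure to a multiple of left Haar measure. Thus the posterior is proper almost surely on $\Omega$, and $G^{-1}\hat G$ has the same law given $a$ as $W$.

Both matrices have singular values in $1\pm Cn^{-1/2}$ w.h.p. The same then holds for $G_*^{-1}G$, with a larger constant. This is the stated matrix inequality.

**Step 3: Credible intervals.** Given $G$, the matrix $\beta_{\cdot M}$ is matrix normal about the least squares estimate, with row covariance $(X^TX)^{-1}$ and column covariance $\Sigma_{MM}$. The posterior of any linear functional is therefore a scale mixture of normal laws about its least squares estimate. By Step 2, w.h.p. the mixing variance is within a factor $1\pm Cn^{-1/2}$ of the true sampling variance, for all functionals at once. The claims about coverage and length follow. ∎
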